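\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\V}{\mathbb V}
\newcommand{\A}{\mathrm A}
\newcommand{\PP}{\mathrm P}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\boldsymbol e}
\newcommand{\tu}{\widetilde u}
\newcommand{\vr}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\lea}{\lessapprox}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1.} \emph{#2:}}

\begin{document}

\title[Exact controllability of the CBF equations by a single force]{Global exact controllability to bounded trajectories of the convective Brinkman--Forchheimer equations by a single localized force}
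\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman--Forchheimer equations, global exact controllability, one-dimensional control, Carleman estimates}
\subjclass[2020]{Primary 35Q35; Secondary 93B05, 93B07, 93C10, 93C20}

\begin{abstract}
We study the convective Brinkman--Forchheimer (CBF) equations
\[
\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla\pi=f+h(t)G(x)\e,\qquad\nabla\cdot u=0,
\]
with the no-slip condition in a smooth bounded domain of $\R^d$, $d=2,3$. Fix a time $T>0$, an open subset $\omega$, a direction $\e$, and a bounded uncontrolled trajectory driven by $f\in L^2(0,T;\V')$. We construct one function $G\in L^2(\omega)$, depending on these data but not on the initial velocity, such that every initial velocity of finite energy can be steered exactly to the trajectory at time $T$ along a weak solution. The only control is the real function $h(t)$. It lies in $L^2(0,T)$ if $d=3$, and in $L^q(0,T)$, with $q<2$ fixed in advance, if $d=2$. The linearization at rest is never null controllable by such a force, and the proof relies on the Forchheimer term.
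\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with $C^\infty$ boundary. Given $T>0$, put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The convective Brinkman--Forchheimer (CBF) equations model incompressible flow in a porous medium. With a control $\vartheta$ supported in an open set $\omega\subset\Omega$, they read
\begin{equation}\label{cbf}
\left\{\begin{aligned}
\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla\pi&=f+\vartheta&&\text{in }Q,\\
\nabla\cdot u&=0&&\text{in }Q,\\
u&=0&&\text{on }\Sigma,\\
u(0)&=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $u$ and the pressure $\pi$. The Brinkman, Darcy and Forchheimer coefficients satisfy $\mu>0$, $\alpha\ge0$ and $\beta>0$.

\subsection{Statement of the problem}
Let $C^\infty_{c,\sigma}$ be the space of solenoidal test fields in $\Omega$. Its closures in $L^2$, $H^1$ and $L^p$ are denoted by $\HH$, $\V$ and $L^p_\sigma$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the $L^2$ pairing. A \emph{weak solution} of \eqref{cbf} is a distributional solution in $C_w([0,T];\HH)\cap L^2(0,T;\V)\cap L^4(Q)^d$. The target is a weak solution $\tu$ of \eqref{cbf} with $\vartheta=0$, and we assume that
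\begin{equation}\label{hyp}
f\in L^2(0,T;\V'),\qquad\tu\in L^\infty(Q)^d.
\end{equation}
We look for a control such that
\begin{equation}\label{goal}
u(\cdot,T)=\tu(\cdot,T)\quad\text{in }\Omega.
\end{equation}
Kumar and Mohan \cite[Theorem 1.1]{KM} obtained \eqref{goal} for $u_0\in\HH\cap L^4(\Omega)^d$ when $\|u_0-\tu(0)\|_{2d-2}$ is small. Their control ranges over all of $L^2(\omega\times(0,T))^d$. We remove the smallness condition, and at the same time we confine the values of the control to one fixed line of $L^2(\omega)^d$.

\subsection{Main result and application}

\begin{theorem}\label{main}
Let $\omega\subset\Omega$ be open and non-empty, let $T>0$, let $\e\in\R^d$ be a unit vector, and let $1\le q<8/(6-d)$. Assume \eqref{hyp}. There is a real function $G\in L^2(\Omega)$, compactly supported in $\omega$, with the following properties.
\begin{enumerate}
\item[(i)] For every $u_0\in\HH$ there are $h\in L^q(0,T)$ and a weak solution $u$ of \eqref{cbf} with
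\begin{equation}\label{form}
\vartheta(x,t)=h(t)\,G(x)\,\e
\end{equation}
which satisfies \eqref{goal}.
\item[(ii)] If $u_0\in\HH\cap L^4(\Omega)^d$, one can take $u\in C([0,T];L^r_\sigma)$ for some $r>3$. Then $u$ is the only weak solution in this class with the control \eqref{form}.
\item[(iii)] The control in \emph{(ii)} can be chosen so that $\|h\|_{L^q(0,T)}\to0$ as $\|u_0-\tu(0)\|_4\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=3$ we may take $q=2$, so our controls belong to the class used in \cite{KM}. For $d=2$ we obtain \eqref{form} only for $q<2$. Square integrable controls without the form \eqref{form} are discussed in Remark \ref{rem2d}. The function $G$ does not depend on $u_0$, but it does depend on $\tu$, $T$ and $q$. It is not claimed to be bounded.
\end{remark}

\begin{remark}
The linearization at $\tu=0$ is not null controllable by \eqref{form}, whatever $G$ is. Indeed, let $\Lambda_n\asymp n^{2/d}$ be the eigenvalues of the linearized operator. Null controls for the eigenfunctions would give a family biorthogonal to $\{e^{-\Lambda_nt}\}$ on $(0,T)$. Since $\sum1/\Lambda_n=\infty$, this contradicts M\"untz's theorem.
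\end{remark}

\noindent\textbf{Reaching stationary flows with one actuator:}
Let $f\in\V'$ be independent of time, and let $u^\dag\in\V$ be a bounded stationary solution, stable or not. Apply Theorem \ref{main} with $\tu=u^\dag$ and set $h=0$ after time $T$. One actuator of fixed shape and direction then brings any initial velocity to $u^\dag$ at time $T$, and the solution can be continued by $u^\dag$ afterwards.

\subsection{Strategy and literature review}
The proof has four parts.
\begin{itemize}
\item We prove an observability inequality in small time for the linearized system. It implies that about $|\log\delta|^{8/5}$ impulsive forces in $\omega$ suffice to reduce an error of size $\delta$ by a power of $\delta$.
\item We build $G$ from blocks of concentrated wave packets. A short pulse $h$ excites the block of frequency $k$. The Forchheimer term turns the resulting oscillation into an impulsive force. The shape of the pulse selects one of $N$ prescribed forces, at a cost $e^{C\sqrt N}$. This cost is negligible if $N\ll(\log k)^2$, and there are enough forces because $d/2<2$.
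\item Repeating this on intervals which accumulate at $T$ gives local exact controllability.
\item For large data, the pressure carries oscillations from $\omega$ to the whole domain, where their cubes generate a dense set of forces. The distributed controls obtained in this way are then imitated by trains of pulses.
\end{itemize}

Local exact controllability to trajectories of the Navier--Stokes equations is due to Imanuvilov \cite{Im}, with improvements in \cite{FGIP,Pu}. The paper \cite{KM} extends it to \eqref{cbf}. Approximate controllability of a related porous medium model is studied in \cite{GM}. For the Navier--Stokes equations, Coron and Lissy \cite{CL} proved local null controllability with one component, and Coron, Marbach and Sueur \cite{CMS} proved global controllability under Navier conditions. The global problem with no-slip walls was recently solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. The last two papers reach trajectories with a force $g(x,t)\e$, where $g$ is an arbitrary function of both variables. Agrachev \cite{Ag} asked what can be done with finitely many fixed localized forces. Buffe, Duca and Parada \cite{BDP} obtained approximate controllability of the Navier--Stokes equations on the torus with $8$ such forces for $d=2$ and $24$ for $d=3$. Theorem \ref{main} gives exact controllability with one fixed force. It requires $\beta>0$, so it does not cover the Navier--Stokes equations.

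Several ideas below come from earlier work. The generation of forces by fast oscillations is the method of Agrachev and Sarychev \cite{AS}; see \cite{Ne} for polynomial nonlinearities. Beauchard and Marbach \cite{BM} showed that a nonlinearity can recover infinitely many directions lost by a scalar-input linearization. The time iteration goes back to \cite{LR,Mi}. Concentrated waves are familiar from convex integration \cite{BV}, and our spacing of frequencies is that of Newman \cite{New}. Oscillating potential flows also occur in \cite{HLZ,LLWZ}, where they act through the convective term. Lemma \ref{dense} is a cubic relative of the density theorem of \cite{DKSU} and of \cite[Proposition 9]{HLZ}. Like them, it uses Runge approximation and Kelvin transforms.

\subsection{Organization of the article}
Section \ref{s2} treats the equation for $u-\tu$. Section \ref{s3} contains the observability inequality and its consequence for impulsive controls. The function $G$ is constructed in Section \ref{s4}. Section \ref{s5} solves the local and the global problem, and ends with the proof of Theorem \ref{main}.

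\section{Well-posedness and Stability of the Perturbed CBF Equations}\label{s2}

Increasing $q$ if necessary, we assume that $q>8/(8-d)$. Fix $\ep$, $r$ and $\gamma$ such that
\begin{equation}\label{par}
0<\ep\le\frac1{100},\qquad7\ep\le\frac2q-\frac{6-d}4,\qquad1-\frac3r=\frac\ep{24},\qquad\gamma=\frac12+\frac3{2r}=1-\frac\ep{48}.
\end{equation}
Thus $3<r<4$. Fix also an open cube $\omega_0\Subset\omega$. The constants $C,c>0$ may depend on these choices and on the data of Theorem \ref{main} other than $u_0$. For $I=[t_0,t_1]\subset[0,T]$, let $\|\cdot\|_{s,p}$ be the norm of $L^s(I;L^p(\Omega))$, and put $\X=\X(I)=C(I;L^r_\sigma)$.

\subsection{Well-posedness}
Let $\PP$ be the Helmholtz projection and $\A$ the Stokes operator. Set
\[
S(t)=e^{-\mu t\A}\PP,\qquad\cS g(t)=\int_{t_0}^tS(t-t')g(t')\,dt'.
\]
The semigroup is analytic on $L^p_\sigma$ for $1<p<\infty$ \cite{Gi}. By elliptic regularity and interpolation,
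\begin{equation}\label{sg}
\|\nabla^iS(t)g\|_{\bar p}\le Ct^{-\frac i2-\frac d2(\frac1p-\frac1{\bar p})}\|g\|_p,\qquad p\le\bar p\le\infty,\quad0<t\le T.
\end{equation}
By duality, $S(t)\operatorname{div}$ satisfies the bound with $i=1$ when $\bar p<\infty$. Since $q>8/(8-d)$, the map $\cS$ is bounded from $L^q(I;L^2)$ to $C(I;L^4_\sigma)$.

Let $\cT(a,b,c)=(a\cdot b)c+(b\cdot c)a+(c\cdot a)b$, and define
\begin{gather*}
F_1(v)=-v\otimes v-\tu\otimes v-v\otimes\tu,\qquad
F_0(v)=-\alpha v-\beta\big(\cT(\tu,\tu,v)+\cT(\tu,v,v)+|v|^2v\big),\\
\cN(v)=\cS\big(\operatorname{div}F_1(v)+F_0(v)\big).
\end{gather*}
The equation for $v=u-\tu$ with $v(t_0)=v_0$ is
\begin{equation}\label{mild}
v=y+\cN(v),
\end{equation}
where $y=S(\cdot-t_0)v_0+\cS\vartheta$. We shall also use \eqref{mild} with a general $y\in\X$. If $\|v\|_\X,\|w\|_\X\le M$ and $3\le p\le4$, then H\"older's inequality and \eqref{sg} give
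\begin{equation}\label{lip}
\|\cN(v)(t)-\cN(w)(t)\|_p\le C_M\int_{t_0}^t(t-t')^{-\gamma}\|v(t')-w(t')\|_p\,dt'.
\end{equation}
Here we used $1/p+2/r<1$ and $d/r\le\gamma$.

\begin{lemma}\label{wp}
\begin{enumerate}
\item[(a)] Equation \eqref{mild} has at most one solution in $\X$. If $\|y\|_\X\le c$, it has a solution with $\|v\|_\X\le1$.
\item[(b)] A solution with $\|v\|_\X\le M$ satisfies $\|v\|_{s,p}\le C_M\|y\|_{s,p}$ for $1\le s\le\infty$ and $3\le p\le4$.
\item[(c)] If $v\in\X$ is the solution with data $v_0\in L^r_\sigma$ and $\vartheta\in L^q(I;L^2)$, then $\tu+v$ is a weak solution of \eqref{cbf} on $I$.
\item[(d)] If in addition $\|v\|_\X\le1$ and $\vartheta=0$ on $[t,t+\tau]$, then
\[
\|v(t+\tau)\|_r\le C\tau^{-1/2}\|v(t)\|_2,\qquad\|v(t+\tau)\|_r\le C\tau^{-1}\|v\|_{L^2(t,t+\tau;\HH)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In norms with the weight $e^{-\Lambda(t-t_0)}$, convolution with $t^{-\gamma}$ has norm $O(\Lambda^{\gamma-1})$. So (a) follows from \eqref{lip} by contraction.

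For (b), write $F_i(v)=E_iv$ with $|E_1|^2+|E_0|\le C(1+|v|)^2$, and regard \eqref{mild} as a linear equation. Its Neumann series converges both in $\X$ and in $L^s(I;L^p)$.

In (c) we have $y\in L^6(I;L^4)$ by \eqref{sg}, hence $v\in L^6(I;L^4)$. Therefore $\operatorname{div}F_1(v)+F_0(v)\in L^2(I;\V')$. The linear Stokes theory gives $v\in C(I;\HH)\cap L^2(I;\V)$ and the energy equality.

If $\vartheta=0$, this equality and the monotonicity of $u\mapsto|u|^2u$ give $\frac d{dt}\|v\|_2^2+\mu\|\nabla v\|_2^2\le C\|v\|_2^2$. Hence $\|\nabla v(t')\|_2\le C\tau^{-1/2}\|v(t)\|_2$ for some $t'\in(t,t+\tau)$. Applying (b) on $[t',t+\tau]$ proves the first bound in (d). For the second, start from the point of $[t,t+\tau/2]$ at which $\|v\|_2$ is smallest.
\end{proof}

\subsection{Stability under oscillating perturbations}
Let $r'$ be the conjugate exponent of $r$. For a bounded field $\zeta\in\X$, put
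\[
[\zeta]=\sup_{t\in I,\ \|\psi\|_{r'}\le1}\int_{t_0}^t\Big((1+\|\zeta(t')\|_r)\big\||\zeta(t')|\nabla S(t-t')\psi\big\|_{r'}+\big\||\zeta(t')|^2S(t-t')\psi\big\|_{r'}\Big)dt'.
\]

\begin{lemma}\label{relax}
Let $v\in\X$ solve \eqref{mild}. Suppose that $[\zeta_n]\to0$ and that
\[
y_n-\zeta_n-\beta\cS(|\zeta_n|^2\zeta_n)\to y\quad\text{in }\X.
\]
For large $n$ the equation $v_n=y_n+\cN(v_n)$ has a solution in $\X$, and $v_n-\zeta_n\to v$ in $\X$.
\end{lemma}

\begin{proof}
With $\hat w=1+|w|$ and any $\kappa>0$, we have pointwise
\begin{align*}
|F_1(\zeta+w)-F_1(w)|&\le C|\zeta|(|\zeta|+\hat w),\\
\big|F_0(\zeta+w)-F_0(w)+\beta|\zeta|^2\zeta\big|&\le C(1+\kappa^{-1})|\zeta|^2\hat w+C\kappa\hat w^3.
\end{align*}
Pair these terms with $\nabla S(t-t')\psi$ and $S(t-t')\psi$, and take $\kappa=[\zeta]^{1/2}$. For $\|w\|_\X\le M$ we obtain
\[
\|\cN(\zeta+w)-\cN(w)+\beta\cS(|\zeta|^2\zeta)\|_\X\le C_M\big([\zeta]+[\zeta]^{1/2}\big).
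\]
Hence the maps $\Phi_n(w)=y_n-\zeta_n+\cN(\zeta_n+w)$ satisfy $\Phi_n(v)\to v$.

Next, $|DF_1(\zeta+w)|\le C(\hat w+|\zeta|)$ and $|DF_0(\zeta+w)|\le C(\hat w^2+|\zeta|^2)$. So $\Phi_n$ satisfies \eqref{lip} for $p=r$, with the extra term $C[\zeta_n]\sup_{t'\le t}\|v(t')-w(t')\|_r$. Fix a large $\Lambda$ and use the weighted norm of Lemma \ref{wp}. For large $n$, $\Phi_n$ is a contraction with constant $1/2$ of the ball with center $v$ and radius $e^{-\Lambda T}$. Its fixed point is $v_n-\zeta_n$.
\end{proof}

\begin{lemma}\label{resp}
Let $2\le p\le4$, $1\le s\le\infty$ and $0<\sigma<1/2$. Let $a$ be a Lipschitz function on $I$ with $a(t_0)=0$, and put $\bar a(t)=\int_{t_0}^ta$. For $b\in L^p(\Omega)^d$, $\Psi\in C^\infty_{c,\sigma}$ and $h\in L^s(I)$,
\begin{align}
\|\cS(a'b)\|_{s,p}&\le C\big(\sigma\|a'\|_{L^s}+\|a\|_{L^s}+\sigma^{-1}\|\bar a\|_{L^s}\big)\|b\|_p,\label{coarse}\\
\|\cS(h\A\Psi)\|_{s,p}&\le C\|h\|_{L^s}\big(\sigma\|\A\Psi\|_p+|\log\sigma|\,\|\Psi\|_p\big).\label{fine}
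\end{align}
\end{lemma}

\begin{proof}
Extend $a$ by zero to the left. Two integrations by parts show that $\cS(a'b)(t)$ equals
\[
\int_0^\sigma a'(t-t')S(t')b\,dt'+a(t-\sigma)S(\sigma)b+\bar a(t-\sigma)S'(\sigma)b+\int_\sigma^\infty\bar a(t-t')S''(t')b\,dt'.
\]
Since $\|S^{(i)}(t)\|\le Ct^{-i}$ on $L^p$, this gives \eqref{coarse}. For \eqref{fine}, bound $\|S(t)\A\Psi\|_p$ by $C\|\A\Psi\|_p$ if $t\le\sigma$, and by $Ct^{-1}\|\Psi\|_p$ otherwise.
\end{proof}

\section{Carleman Estimate and Observability Inequality}\label{s3}

The adjoint of the system linearized at $\tu$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
&-\partial_t\vr-\mu\Delta\vr+\nabla\pi=F^*:=(\nabla\vr+\nabla\vr^\top)\tu-\alpha\vr-\beta\cT(\tu,\tu,\vr),\\
&\nabla\cdot\vr=0,\qquad\vr|_{\partial\Omega}=0.
\end{aligned}\right.
\end{equation}
We consider solutions on subintervals of $[0,T]$ with final data in $\HH$. They satisfy $\|\vr(t)\|_2\le C\|\vr(t')\|_2$ for $t\le t'$. Throughout this section $0<\tau\le1$.

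\subsection{Regularity of the adjoint state}
Write $d_\sigma g=g(\cdot+\sigma)-g$ for differences in time.

\begin{lemma}\label{reg}
Let $\vr$ solve \eqref{adj} on $[t_0,t_1+\tau]$, and let $I=[t_0,t_1]$. The norms of $\vr$ in $L^\infty(I;W^{1,\infty})$, $L^2(I;H^2)$ and $C^{1/5}(\overline\Omega\times I)$ are at most $C\tau^{-C}\|\vr(t_1+\tau)\|_2$. The same bound holds for
\[
\sup_{\sigma>0}\sigma^{-1/2}\|d_\sigma\partial_t\vr\|_{L^2(t_0,t_1-\sigma;\HH)}.
\]
\end{lemma}

\begin{proof}
Normalize $\|\vr(t_1+\tau)\|_2=1$. The energy estimate gives a time within $\tau/8$ of the final time at which $\|\vr\|_\V\le C\tau^{-1/2}$. Before that time, the $L^2$ regularity of the Stokes system bounds $\vr$ in $H^1_tL^2_x\cap L^2_tH^2_x\cap L^\infty_tH^1_x$. We now use Duhamel's formula twice, giving up a time $\tau/8$ each time. In \eqref{sg} take $i=1$, first with $(p,\bar p)=(2,4)$ and then with $(4,\infty)$. The kernel $t^{-1/2-d/8}$ is integrable, so we get the $W^{1,\infty}$ bound up to time $t_1+\tau/2$. Interpolation with $C^{1/2}_tL^2_x$ gives the H\"older bound.

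By \eqref{hyp} we have $\partial_t\tu\in L^2(0,T;\V')$. Therefore
\[
\|d_\sigma\tu\|_{L^2_t\HH}^2\le\|d_\sigma\tu\|_{L^2_t\V}\|d_\sigma\tu\|_{L^2_t\V'}\le C\sigma.
\]
Let $\chi(t)$ equal $1$ on $I$ and vanish after $t_1+\tau/2$. Interpolating in the same way, we get $\|d_\sigma\nabla(\chi\vr)\|_{L^2}\le C\tau^{-C}\sigma^{1/2}$. Since $\tu$ and $\chi\nabla\vr$ are bounded, $d_\sigma(\chi F^*-\chi'\vr)$ satisfies this bound too. It is the source in the backward Stokes system for $d_\sigma(\chi\vr)$, whose final value is zero. The $L^2$ regularity estimate completes the proof.
\end{proof}

\subsection{Carleman estimate}
Consider \eqref{adj} on an interval of length $\tau$, which we translate to $(0,\tau)$. Let $\eta\in C^2(\overline\Omega)$ be positive in $\Omega$ and zero on $\partial\Omega$, with all its critical points in a ball $\omega_1\Subset\omega_0$ \cite{FI}. Put
\[
\xi=\frac{e^{\lambda(\eta+8\|\eta\|_\infty)}}{t^4(\tau-t)^4},\qquad\psi=\xi-\frac{e^{10\lambda\|\eta\|_\infty}}{t^4(\tau-t)^4}.
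\]
There are $\lambda$, $s_0$ and $C$, independent of $\tau$, such that for $s\ge s_0\tau^4$,
\begin{equation}\label{carl}
\int_0^\tau\!\!\int_\Omega e^{2s\psi}(s\xi)^3|\vr|^2\le C\int_0^\tau\!\!\int_{\omega_0}e^{2s\psi}\big((s\xi)^3|\vr|^2+(s\xi)^2|\pi|^2\big).
\end{equation}
This estimate comes from the proof of \cite[Theorem 1]{FGIP}, before the local pressure term is removed. We recall the argument, to show that only $\|\tu\|_{L^\infty}$ enters. The Carleman estimate for the heat equation \cite{FI,FGIP} gives
\[
\iint e^{2s\psi}\big(\lambda^2s\xi|\nabla\vr|^2+\lambda^4(s\xi)^3|\vr|^2\big)\le C\iint e^{2s\psi}\big(|F^*|^2+|\nabla\pi|^2+1_{\omega_0}\lambda^4(s\xi)^3|\vr|^2\big).
\]
Let $\varrho(t)$ be the value of $(s\xi)^{1/4}e^{s\psi}$ on $\partial\Omega$, which is its minimum in $x$. Since $\Delta\pi=\nabla\cdot F^*$, the elliptic estimate of \cite{IP} and Caccioppoli's inequality give
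\[
\int_\Omega e^{2s\psi}|\nabla\pi|^2\le C\int_\Omega e^{2s\psi}\big(s\xi|F^*|^2+1_{\omega_0}\lambda^2(s\xi)^2|\pi|^2\big)+C\varrho^2\|\pi\|^2_{H^{1/2}(\partial\Omega)}.
\]
The trace is at most $C(\|\nabla\pi\|_2+\|\pi\|_{L^2(\omega_0)})$. Stokes regularity for $\varrho\vr$ bounds $\iint\varrho^2|\nabla\pi|^2$ by $C\iint(\varrho^2|F^*|^2+|\varrho'|^2|\vr|^2)$, and $|\varrho'|^2\le C(s\xi)^3e^{2s\psi}$ for $s\ge\tau^4$. Since $|F^*|\le C(|\vr|+|\nabla\vr|)$, all global terms are absorbed when $\lambda$ is large.

\subsection{Observability inequality}

\begin{theorem}\label{obs}
Every solution of \eqref{adj} on $[t_0,t_0+\tau]$ satisfies
\[
\|\vr(t_0)\|_2\le e^{C/\tau^4}\sup_{t_0\le t\le t_0+\tau}\|\vr(t)\|_{L^1(\omega_0)}.
\]
\end{theorem}

\begin{proof}
First let $\vr$ be a nonzero solution on an interval which we translate to $[0,3\tau]$. Put $O=\sup_{[0,2\tau]}\|\vr(t)\|_{L^1(\omega_0)}$. Let $M=C\tau^{-C}\|\vr(3\tau)\|_2\ge O$ be the bound of Lemma \ref{reg} on $[0,2\tau]$. Normalize $\pi$ to have mean zero on $\omega_0$. By Ne\v cas' inequality and \eqref{adj},
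\[
\|\pi\|_{L^2(\omega_0)}\le C\|\nabla\pi\|_{H^{-1}(\omega_0)}\le C\big(\|\partial_t\vr\|_{L^2(\omega_0)}+\|\vr\|_{H^1(\omega_0)}\big).
\]
So \eqref{carl} with $s=s_0\tau^4$ and the energy estimate yield
\[
\|\vr(0)\|_2\le e^{C/\tau^4}\big(\|\vr\|_{L^2(0,\tau;H^1(\omega_0))}+\|\partial_t\vr\|_{L^2(\omega_0\times(0,\tau))}\big).
\]
On $[0,2\tau]$ we have $\|\vr(t)\|_{L^2(\omega_0)}\le(OM)^{1/2}$. By interpolation with $H^2$, the first norm is at most $CO^{1/4}M^{3/4}$. Comparing $\partial_t\vr$ with $\sigma^{-1}d_\sigma\vr$, we bound the second by $C\sigma^{-1}(OM)^{1/2}+C\sigma^{1/2}M$ for $\sigma\le\tau$. The choice $\sigma=\tau(O/M)^{1/3}$ gives
\[
\|\vr(0)\|_2\le e^{C/\tau^4}O^{1/6}\|\vr(3\tau)\|_2^{5/6}.
\]
Now divide $[t_0,t_0+\tau)$ into consecutive intervals of lengths $(0.99)^i\tau/100$, $i\ge0$, and iterate this inequality. The theorem follows because $\sum_i(5/6)^i(0.99)^{-4i}<\infty$ and $\frac16\sum_i(5/6)^i=1$.
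\end{proof}

\subsection{Finitely many impulsive controls}
We use Auerbach's argument in the following form. If $\mathcal F$ is a non-empty bounded set of linear forms on a space of dimension $R$, there are $l_1,\dots,l_R\in\mathcal F$ such that
\begin{equation}\label{auer}
\sup_{l\in\mathcal F}|l(x)|\le2R\max_i|l_i(x)|\quad\text{for all }x.
\end{equation}
Indeed, choose in $\mathcal F$ a basis of its span whose determinant is at least half the supremum, and apply Cramer's rule.

\begin{lemma}\label{samp}
Let $[t_0,t_0+5\tau]\subset[0,T]$ and $R\in\mathbb N$. There are a subspace $\mathbb F\subset\HH$ of dimension $R$, times $t_1,\dots,t_R\in[t_0,t_0+\tau]$, and fields $g_1,\dots,g_R$ with $|g_i|\le1_{\omega_0}$, with the following properties.
\begin{enumerate}
\item[(a)] If $\vr$ solves \eqref{adj} and $\vr(t_0+5\tau)\perp\mathbb F$, then
\[
\|\vr(t_0+4\tau)\|_2\le Ce^{-c\tau R^{2/d}}\|\vr(t_0+5\tau)\|_2.
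\]
\item[(b)] For each $v_0\in\HH$ there are numbers $c_i$, with $\sum|c_i|\le Re^{C/\tau^4}\|v_0\|_2$, such that
\[
(v_0,\vr(t_0))=\sum_ic_i(g_i,\vr(t_i))\quad\text{whenever }\vr(t_0+5\tau)\in\mathbb F.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the compact map $\vr(t_0+5\tau)\mapsto\vr(t_0+4\tau)$. Let $\mathbb F$ be spanned by its first $R$ right singular vectors. The quadratic form associated with \eqref{adj} is at least $\frac\mu2\|\nabla\vr\|_2^2-C\|\vr\|_2^2$. Moreover, $\sum_{i\le R}\|\nabla e_i\|_2^2\ge cR^{1+2/d}$ for every $L^2$-orthonormal family in $\V$. The trace formula for $R$-dimensional volumes \cite[Chapter V]{Te} therefore gives
\[
\sigma_R^R\le\sigma_1\cdots\sigma_R\le\exp(C\tau R-c\tau R^{1+2/d}).
\]
This proves (a).

Apply \eqref{auer} on $\mathbb F$ to the forms $(g,\vr(t))$, where $|g|\le1_{\omega_0}$ and $t\in[t_0,t_0+\tau]$. By Theorem \ref{obs}, $\|\vr(t_0)\|_2\le2Re^{C/\tau^4}\max_i|(g_i,\vr(t_i))|$. The Hahn--Banach theorem gives (b).
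\end{proof}

\section{Construction of the Force}\label{s4}

\subsection{Choice of the pulses}
For a Lipschitz function $a$ which vanishes on $(-\infty,0]$, let $Y[a,\lambda]$ solve $Y'+\lambda Y=a'$ with $Y=0$ on $(-\infty,0]$. Note that $|Y[a,\lambda]|\le2\sup|a|$ for $\lambda>0$.

\begin{lemma}\label{pulse}
There is an absolute constant $C_0\ge1$ with the following property. Let $N\in\mathbb N$ and $K=e^{C_0\sqrt N}$. There are $\lambda_1,\dots,\lambda_N\in[1,K]$ and Lipschitz functions $a_1,\dots,a_N$, supported in $[0,K]$, with
\[
\int a_m=0,\qquad|a_m|\le2,\qquad|a_m'|\le K,
\]
such that the matrix
\[
\mathcal M_{mn}=\int_0^\infty Y[a_m,\lambda_n]^2\,Y[a_m,4\lambda_n]\,dt
\]
is invertible and $\|\mathcal M^{-1}\|_{\ell^\infty\to\ell^\infty}\le2N$.
\end{lemma}

\begin{proof}
Put $\varrho=4^{1/(2\lceil\sqrt N\rceil+1)}$ and $\lambda_n=\varrho^{2n}\le4^{\sqrt N}$.

\step1{Periodic signals} For $w>0$ and a complex number $c$ with $|c|=1$, let $a=\operatorname{Re}(e^{iwt}+\bar ce^{2iwt})$. Let $Y_\lambda$ be the periodic solution of $Y'+\lambda Y=a'$. The mean of $Y_\lambda^2Y_{4\lambda}$ is $\frac14\operatorname{Re}(c\,\mathcal K(w/\lambda))$, where
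\[
\mathcal K(w)=\mathfrak m(w)^2\mathfrak m(-w/2)+2\mathfrak m(w)\mathfrak m(w/4)\mathfrak m(-2w),\qquad\mathfrak m(w)=\frac{iw}{1+iw}.
\]
In the lower half-plane, $\mathcal K$ has exactly two poles, $-i/2$ and $-2i$. Both are simple.

\step2{Separation of the $\lambda_n$} Let $x\in\R^N$ with $|x_{n}|=\|x\|_\infty=1$ for some $n$, and put $\mathcal R(w)=\sum_{n'}x_{n'}\mathcal K(w/\lambda_{n'})$. Since $4$ is an odd power of $\varrho$, the $2N$ numbers $\lambda_{n'}/2$ and $2\lambda_{n'}$ are distinct, and each has the form $\varrho^l/2$. Multiply $\mathcal R$ by $(w+ip)/(w-ip)$ for each such number $p$. The product is bounded and holomorphic in the lower half-plane, and has modulus $|\mathcal R|$ on $\R$. Evaluating it at $-i\lambda_n/2$, we obtain
\[
\sup_\R|\mathcal R|\ge C^{-1}\prod_{l\ge1}\tanh^2\Big(\frac l2\log\varrho\Big)\ge e^{-C\sqrt N}.
\]
The last step compares $\sum_l-\log\tanh(\frac l2\log\varrho)$ with an integral.

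On $\R$ the function $|\mathcal R|$ is even. Also $\mathcal K(w)=O(|w|)$ at $0$ and $\mathcal K(w)=3+O(1/|w|)$ at infinity. Hence there is $K_1=e^{C\sqrt N}$, independent of $x$, such that $|\mathcal R(w)|\ge1/K_1$ for some $w\in[1/K_1,K_1]$. Choose $c$ with $c\,\mathcal R(w)=|\mathcal R(w)|$.

\step3{Truncation} Translate the signal so that it vanishes at $0$. Keep it on an interval $[0,L]$ made of whole periods, and set it equal to zero elsewhere. Call the result $a$. For $\lambda\ge1$, the difference $Y[a,\lambda]-1_{[0,L]}Y_\lambda$ is $O(e^{-t})$ on $[0,L]$ and $O(e^{L-t})$ afterwards. Thus
\[
\sum_nx_n\int_0^\infty Y[a,\lambda_n]^2Y[a,4\lambda_n]\,dt\ge\frac L{4K_1}-CN\ge1
\]
for a suitable $L\le CNK_1$. If $C_0$ is large, $a$ satisfies the constraints of the lemma. Regard the left side as a linear form in $x$, and apply \eqref{auer} to the forms given by all admissible $a$. We obtain $a_1,\dots,a_N$ with $\|x\|_\infty\le2N\|\mathcal Mx\|_\infty$ for all $x$.
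\end{proof}

\subsection{Choice of the profile}
For $j\ge j_0$, with $j_0$ large, set
\begin{gather*}
k_j=\exp\big((1+\ep/2)^j\big),\qquad\theta_j=k_j^{-d(1-2\ep)},\qquad R_j=\lceil(\log k_j)^{8/5}\rceil,\qquad N_j=j(R_j+1),\\
\tau_j=j^{-3},\qquad T_j=T-6\sum_{i\ge j}i^{-2}>T/2,\qquad K_j=e^{C_0\sqrt{N_j}},\qquad D_j=2K_jk_j^{-2}.
\end{gather*}
We write $X\lea Z$ if $X\le C_\kappa k_j^\kappa Z$ for every $\kappa>0$, with $C_\kappa$ independent of $j$. Since $j=O(\log\log k_j)$ and $d/2<8/5<2$,
\begin{equation}\label{neg}
N_j+K_j+e^{C/\tau_j^4}\lea1,\qquad e^{-K_j}+e^{-c\tau_jR_j^{2/d}}\le Ck_j^{-10}.
\end{equation}
From now on we often omit the index $j$.

Divide $[T_j,T_{j+1}]$ into $j$ intervals of length $6\tau_j$, called the \emph{steps of level $j$}. Apply Lemma \ref{samp} at the start of each step, with $\tau=\tau_j$ and $R=R_j$. This gives $jR_j$ fields. Fix also a sequence $g^{(1)},g^{(2)},\dots$, with $|g^{(m)}|\le1_{\omega_0}$, whose span is dense in $L^2(\omega_0)^d$. Let $g_1,\dots,g_N$ be the list consisting of $g^{(1)},\dots,g^{(j)}$ followed by those $jR_j$ fields. Take $\lambda_n$, $a_m$ and $\mathcal M$ from Lemma \ref{pulse}, and define $\tilde g_n$ by
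\begin{equation}\label{tg}
\sum_n\mathcal M_{mn}\tilde g_n=g_m.
\end{equation}
Then $|\tilde g_n|\le2N$.

Choose unit vectors $\nu_1,\dots,\nu_d$ such that the vectors $w_i=\e-(\e\cdot\nu_i)\nu_i$ form a basis. This is possible because such vectors fill the sphere with diameter $[0,\e]$. Fix a smooth $\chi$, compactly supported in the unit ball, with $\frac34\int\chi^3=1$.

Partition $\omega_0$ into equal cubes $\mathsf C$ of side $\ell\asymp k^{-\ep}$, and put $\rho=\theta^{1/d}\ell\asymp k^{-1+\ep}$. In each cube choose $dN$ disjoint balls $B(x_{\mathsf C,n,i},\rho)$, where $n\le N$ and $i\le d$. Their union $E$ over all cubes satisfies $|E|\le CN\theta$. Define real numbers $c_{\mathsf C,n,i}=O(N^{1/3})$ by
\begin{equation}\label{coef}
\sum_ic_{\mathsf C,n,i}^3|w_i|^2w_i=\ell^{-d}\int_{\mathsf C}\tilde g_n.
\end{equation}
With $\varkappa_n=k\sqrt{\lambda_n/\mu}$ and $l=1,2$, set
\begin{gather*}
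\psi_{n,l}=(l\varkappa_n)^{-4}\sum_{\mathsf C,i}c_{\mathsf C,n,i}\,\chi\Big(\frac{x-x_{\mathsf C,n,i}}\rho\Big)\cos(l\varkappa_n\nu_i\cdot x),\\
\Psi_{n,l}=-\Delta\psi_{n,l}\,\e+\nabla(\e\cdot\nabla\psi_{n,l}),\qquad W_{n,l}=-\Delta\Psi_{n,l}.
\end{gather*}
Then $\Psi_{n,l}\in C^\infty_{c,\sigma}$ and $W_{n,l}=\A\Psi_{n,l}=\PP(\Delta^2\psi_{n,l}\,\e)$. A derivative falling on $\chi$ instead of the cosine gains a factor $(\varkappa_n\rho)^{-1}\le Ck^{-\ep}$. Hence, with $\Xi_{n,l}=(l\varkappa_n)^2\Psi_{n,l}-W_{n,l}$,
\begin{equation}\label{wave}
\begin{gathered}
\Big|W_{n,l}-\sum_{\mathsf C,i}c_{\mathsf C,n,i}\,\chi\Big(\frac{x-x_{\mathsf C,n,i}}\rho\Big)\cos(l\varkappa_n\nu_i\cdot x)\,w_i\Big|\lea k^{-\ep}1_E,\\
|\Xi_{n,l}|+k^{-2}|\A\Xi_{n,l}|\lea k^{-\ep}1_E.
\end{gathered}
\end{equation}
Finally, define
\[
G_j=N^{-1}\theta^{-1/2}\sum_{n,l}\Delta^2\psi_{n,l},\qquad G=\sum_{j\ge j_0}G_j.
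\]
We have $\PP(G_j\e)=\A\Psi_j$ with $\Psi_j\in C^\infty_{c,\sigma}$. Since the balls are disjoint,
\begin{equation}\label{size}
\|G_j\|_p+k_j^2\|\Psi_j\|_p\le CN_j^{-1/6}\theta_j^{1/p-1/2},\qquad2\le p\le4.
\end{equation}
The numbers $N_j$ grow geometrically. So $G\in L^2(\Omega)$, and its support lies in $\overline{\omega_0}$.

\subsection{The response to a train of pulses}
A \emph{train of level $j$} on $I$ consists of $P\ge1$ non-overlapping slots $[s_\iota,s_\iota+D]\subset I$, indices $m_\iota\le N$, and real amplitudes $B_\iota$. We associate with it
\begin{gather*}
a(t)=\sum_\iota B_\iota a_{m_\iota}(k^2(t-s_\iota)),\qquad h=N\theta^{1/2}a',\qquad z=\cS(hG\e),\\
Y_{n,l}(t)=\sum_\iota B_\iota Y[a_{m_\iota},l^2\lambda_n](k^2(t-s_\iota)),\qquad\zeta=\sum_{n,l}Y_{n,l}W_{n,l}.
\end{gather*}

\begin{lemma}\label{train}
Suppose that $|B_\iota|\le B$ for all $\iota$, and put $L=Pk^{-2}$. Then $|\zeta|\lea B1_E$, and $|\zeta|\lea Bk^{-10}$ at the right endpoint of $I$. Uniformly over all trains, for $1\le s\le\infty$,
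\begin{align}
\|h\|_{L^s}&\lea B\theta^{1/2}k^2L^{1/s},\label{th}\\
\|z\|_{s,p}+\|\zeta\|_{s,p}&\lea B\theta^{1/p}L^{1/s},&&2\le p\le4,\label{tz}\\
\|z-\zeta\|_{s,p}&\lea k^{-\ep/12}B\theta^{1/p}L^{1/s},&&3\le p\le4.\label{td}
\end{align}
Moreover, for every vector field $\vr\in C^{1/5}(\overline{\omega_0}\times I)$,
\begin{equation}\label{tc}
\Big|\int_I(|\zeta|^2\zeta,\vr)\,dt-\theta k^{-2}\sum_\iota B_\iota^3(g_{m_\iota},\vr(s_\iota))\Big|\lea k^{-\ep/12}B^3\theta L\|\vr\|_{C^{1/5}}.
\end{equation}
\end{lemma}

\begin{proof}
Each pulse has mean zero and lies in the first half of its slot. Its contribution to $Y_{n,l}$ at time $s_\iota+D+t$, $t\ge0$, is at most $4Be^{-K-k^2t}$. Hence
\[
k^{-2}\|a'\|_{L^s}+\|a\|_{L^s}+k^2\|\bar a\|_{L^s}+\|Y_{n,l}\|_{L^s}\lea BL^{1/s}.
\]
This proves the statements on $h$ and on the size of $\zeta$. Put $Z=B\theta_j^{1/p}L^{1/s}$.

For a block $i<j$, we use \eqref{coarse} with $\sigma=k_j^{-2}$, together with \eqref{size}:
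\[
\|\cS(hG_i\e)\|_{s,p}\lea Z(\theta_j/\theta_i)^{1/2-1/p}.
\]
There are at most $j$ such blocks, and $\theta_j/\theta_i\le k_j^{-\ep/2}$.

For $i>j$, we use \eqref{fine} with $\sigma=k_i^{-2}$. Since $d(1/2-1/p)\le3/4$,
\[
\sum_{i>j}\|\cS(hG_i\e)\|_{s,p}\lea Z\sum_{i>j}(k_j/k_i)^{5/4}\log k_i\lea Zk_j^{-\ep/2}.
\]

For $i=j$, the equation $Y_{n,l}'+\mu(l\varkappa_n)^2Y_{n,l}=a'$ gives
\[
\cS(hG_j\e)-\zeta=\mu\sum_{n,l}\cS(Y_{n,l}\A\Xi_{n,l}).
\]
By \eqref{fine} and \eqref{wave}, this has norm $\lea Zk^{-\ep}$. We have proved \eqref{tz} and \eqref{td}.

We turn to \eqref{tc}. The mean of $(Y_1\cos x+Y_2\cos2x)^3$ in $x$ is $\frac34Y_1^2Y_2$. Its other harmonics gain a factor $Ck^{-\ep}$ by integration by parts against $\chi^3$. So \eqref{wave} and \eqref{coef} give
\[
\Big|\int_{\mathsf C}|\zeta|^2\zeta\,dx-\theta\sum_nY_{n,1}^2Y_{n,2}\int_{\mathsf C}\tilde g_n\Big|\lea k^{-\ep}B^3\theta\ell^d.
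\]
The integral of $Y_{n,1}^2Y_{n,2}$ over the slot $\iota$ is $k^{-2}B_\iota^3\mathcal M_{m_\iota n}$, with an error $\lea k^{-10}B^3$. By \eqref{tg}, the integral of $|\zeta|^2\zeta$ over $\mathsf C\times[s_\iota,s_\iota+D]$ therefore has the main term $\theta k^{-2}B_\iota^3\int_{\mathsf C}g_{m_\iota}$. On this set $\vr$ oscillates by at most $Ck^{-\ep/5}\|\vr\|_{C^{1/5}}$. The times outside the slots are negligible by \eqref{neg}. Summing over $\mathsf C$ and $\iota$ proves \eqref{tc}.
\end{proof}

\section{The Nonlinear Problem}\label{s5}

\subsection{Reduction of a small error}
Set $\delta_j=k_j^{3(d-2)/4+6\ep}\theta_jk_j^{-2}$. Then $\delta_j=k_j^{-b}$ for a fixed $b\in(3,9/2)$. Since $k_{j+1}=k_j^{1+\ep/2}$,
\begin{equation}\label{del}
k_j^{-5}\le k_j^{-3\ep}\delta_j\le\delta_{j+1}\le\delta_j.
\end{equation}

\begin{proposition}\label{local}
The following holds for all large $j$. Let $I=[t_0,t_0+6\tau_j]$ be a step of level $j$, let $\delta\in[\delta_{j+1},\delta_j]$, and let $v_0\in L^r_\sigma$ satisfy $\|v_0\|_r\le\delta$. There is a control \eqref{form} for which the solution $v\in\X(I)$ exists and
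\[
\|h\|_{L^q(I)}+\|v\|_\X\le k_j^{-\ep},\qquad\|v(t_0+6\tau_j)\|_r\le k_j^{-\ep/50}\delta.
\]
\end{proposition}

\begin{proof}
Translate time so that $t_0=0$. Define $B$ by $\delta=B^3\theta k^{-2}$. By \eqref{del},
\begin{equation}\label{B}
k^{(d-2)/4+\ep}\le B\le k^{(d-2)/4+2\ep}\le\theta^{-1/10}.
\end{equation}

\step1{The control} Let $\mathbb F$, $t_i$ and $c_i$ be given by Lemma \ref{samp} for this step and for $v_0$. Let $g_{m_i}$ be the corresponding fields in our list. Choose distinct multiples $t_i'\in[t_i,t_i+RD]$ of $D$. For $\sigma\in[0,k^{-\ep}]$, consider the train with indices $m_i$ and with
\[
s_i=t_i'+\sigma,\qquad\beta\theta k^{-2}B_i^3=c_i,\qquad1\le i\le R.
\]
Its slots lie in $[0,2\tau]$. By \eqref{neg}, $|B_i|\lea B$ and $L\lea k^{-2}$. From Lemma \ref{train}, \eqref{B} and \eqref{par},
\[
\|h\|_{L^q}\lea k^{(6-d)/4-2/q+(d+2)\ep}\le k^{-2\ep},\qquad\|z\|_\X\lea B\theta^{1/r}\le\theta^{1/5}.
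\]
Lemma \ref{wp} gives the solution and the first claimed bound.

\step2{Size of the solution} We have $|F_1(v)|\le C(1+|v|)|v|$ and $|F_0(v)|\le C(|v|+|v|^3)$. By \eqref{sg},
\[
\|\cN(v)(t)\|_2\le C\int_0^t(t-t')^{-\gamma}\big(\|v\|_2+\|v\|_r^3\big)dt'.
\]
Hence $\|v\|_{2,2}\le C(\delta+\|z\|_{2,2}+\|v\|_{6,r}^3)$. Lemma \ref{wp}(b), \eqref{tz} and \eqref{B} give
\[
\|v\|_{6,r}^3\lea\delta^3+B^3\theta^{3/r}k^{-1}\lea B\theta^{1/2}k^{-1}.
\]
Consequently
\begin{equation}\label{l2}
\|v\|_{2,2}^2\lea B^2\theta k^{-2}=\delta/B\le k^{-\ep}\delta.
\end{equation}
Next let $1/s=1/3+\ep/96$, so that $1/s-1/3<1-\gamma$. By \eqref{lip} and Young's inequality,
\[
\|\cN(v)\|_{3,3}\le C\|v\|_{s,3}\lea\delta+B\theta^{1/3}k^{-2/s}.
\]
Together with \eqref{tz} and \eqref{td}, this yields
\begin{equation}\label{l3}
\|\zeta\|_{3,3}\lea\delta^{1/3},\qquad\|v-\zeta\|_{3,3}\lea k^{-\ep/48}\delta^{1/3}.
\end{equation}

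\step3{Duality} Let $\vr$ solve \eqref{adj} with $\vr(5\tau)\in\mathbb F$ and $\|\vr(5\tau)\|_2=1$. On $[0,3\tau]$ all the norms in Lemma \ref{reg} are $\lea1$. We have
\begin{align*}
(v(3\tau),\vr(3\tau))={}&(v_0,\vr(0))-\beta\int_0^{3\tau}(|v|^2v,\vr)\,dt\\
&+\int_0^{3\tau}\big((v\otimes v,\nabla\vr)-\beta(\cT(\tu,v,v),\vr)\big)dt+\int_0^{3\tau}h\,(G\e,\vr)\,dt.
\end{align*}
By \eqref{l3}, \eqref{tc} and $|s_i-t_i|\le2k^{-\ep}$,
\[
\Big|\beta\int_0^{3\tau}(|v|^2v,\vr)\,dt-\sum_ic_i(g_{m_i},\vr(t_i))\Big|\lea k^{-\ep/48}\delta.
\]
The sum equals $(v_0,\vr(0))$ by Lemma \ref{samp}(b). The quadratic terms are $\lea k^{-\ep}\delta$ by \eqref{l2}.

For the last term, put $\phi(t)=(G\e,\partial_t\vr(t))$. Since the pulses have mean zero,
\[
\int_0^{3\tau}h\,(G\e,\vr)\,dt=-N\theta^{1/2}\sum_iB_i\int_0^Da_{m_i}(k^2t)\big(\phi(t_i'+\sigma+t)-\phi(t_i'+\sigma)\big)dt.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{reg}, the mean of its absolute value over $\sigma\in[0,k^{-\ep}]$ is
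\[
\lea\theta^{1/2}Bk^{-3+\ep/2}=B^{-2}\theta^{-1/2}k^{-1+\ep/2}\delta\le k^{-\ep}\delta.
\]
Sum this estimate over an orthonormal basis of $\mathbb F$. Since $R\lea1$, one value of $\sigma$ makes the last term $\lea k^{-\ep}\delta$ for all unit vectors $\vr(5\tau)\in\mathbb F$. We fix this $\sigma$, and obtain
\begin{equation}\label{dual}
|(v(3\tau),\vr(3\tau))|\lea k^{-\ep/48}\delta\,\|\vr(5\tau)\|_2.
\end{equation}
For $\vr(5\tau)\perp\mathbb F$, the same bound follows from Lemma \ref{samp}(a), \eqref{neg} and \eqref{del}. So it holds for all $\vr(5\tau)\in\HH$.

\step4{Free evolution} The control vanishes after $2\tau$. By Lemma \ref{wp}(b), (d) and \eqref{l2},
\[
\|v\|_{\X([3\tau,5\tau])}^2\lea k^{-\ep}\delta.
\]
Let $v^{\rm lin}$ solve the uncontrolled linearized equation with $v^{\rm lin}(3\tau)=v(3\tau)$. By \eqref{dual}, $\|v^{\rm lin}(5\tau)\|_2\lea k^{-\ep/48}\delta$. The difference $v-v^{\rm lin}$ solves the linearized equation with a source at least quadratic in $v$. As in \eqref{lip}, its norm in $\X([3\tau,5\tau])$ is at most $C\|v\|_{\X([3\tau,5\tau])}^2$. Hence $\|v(5\tau)\|_2\lea k^{-\ep/48}\delta$. Lemma \ref{wp}(d) gives the same bound for $\|v(6\tau)\|_r$, and the proposition follows for large $j$.
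\end{proof}

\subsection{A density lemma}
For an open set $U\subset\Omega$, let $\mathcal P(U)=\{\PP\xi:\xi\in C_c^\infty(U)^d\}$. These fields are smooth on $\overline\Omega$.

\begin{lemma}\label{dense}
The fields $b$ and $\PP(|b|^2b)$, with $b\in\mathcal P(\omega_0)$, span a dense subspace of $\HH$.
\end{lemma}

\begin{proof}
Let $\vr\in\HH$ be orthogonal to all these fields, and extend it by zero outside $\Omega$. Then $\vr=0$ in $\omega_0$. Let $U$ be the largest connected open subset of $\Omega$ which contains $\omega_0$ and on which $\vr=0$. Suppose that $U\ne\Omega$.

\step1{Runge approximation} Let $\psi\in L^{6/5}(\Omega)^d$ vanish in $U$ and annihilate $\mathcal P(\omega_0)$. Then $\PP\psi=0$ in $\omega_0$. In $U$ the field $\PP\psi$ is a solenoidal gradient, hence harmonic, so it vanishes in $U$. By the Hahn--Banach theorem, every element of $\mathcal P(U)$ is a limit in $L^6(\Omega\setminus U)$ of elements of $\mathcal P(\omega_0)$. By polarization,
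\begin{equation}\label{tri}
\int_\Omega\vr\cdot\cT(b_1,b_2,b_3)\,dx=0\qquad\text{for }b_1,b_2,b_3\in\mathcal P(U)+i\mathcal P(U).
\end{equation}

\step2{Multipoles} Choose $x^0\in U$ so close to a point of $\partial U\cap\Omega$ that $\varrho=\frac12\operatorname{dist}(x^0,\Omega\setminus U)$ satisfies $\operatorname{dist}(x^0,\partial\Omega)>257\varrho$. Take any point of $B(x^0,\varrho)$ as the origin. Then $B(0,\varrho)\subset U$, and $|x|\ge256\varrho$ on $\partial\Omega$. For $n\ge1$ and $\mathsf z=x_1+ix_2$, the function
\[
\cH_n(x)=\mathsf z^n|x|^{-2n-d+2}
\]
is harmonic away from the origin, and $|\nabla\cH_n|\le Cn|x|^{-n-d+1}$.

Let $\chi_0$ be smooth, vanish near $0$, and equal $1$ outside $B(0,\varrho/2)$. The flux of $\nabla\cH_n$ through spheres is zero. So $\Delta(\chi_0\cH_n)=\nabla\cdot\xi$ for some $\xi\in C_c^\infty(B(0,\varrho))^d$. We have
\[
-\PP\xi=-\xi+\nabla(\chi_0\cH_n)-\nabla\phi_n,
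\]
where $\phi_n$ is harmonic in $\Omega$ and has the same Neumann data as $\cH_n$. Outside $U$, this field differs from $\nabla\cH_n$ by $\nabla\phi_n$, and $\|\nabla\phi_n\|_6\le Cn(256\varrho)^{-n}$. Thus \eqref{tri} shows that $Z_n=\cT(\nabla\cH_n,\nabla\cH_n,\nabla\overline{\cH_{2n}})$ satisfies
\begin{equation}\label{mom}
\Big|\int\vr\cdot Z_n\,dx\Big|\le Cn^3\varrho^{-3n}(256\varrho)^{-n}=Cn^3(4\varrho)^{-4n}.
\end{equation}
The same holds for $Z_n^O(x)=OZ_n(O^{-1}x)$, uniformly in $O\in O(d)$.

\step3{Averaging over $O(d)$} Let $J_0$ be the skew matrix with $J_0x\cdot\nabla=x_1\partial_2-x_2\partial_1$. Then $J_0x\cdot\nabla\cH_n=in\cH_n$. On the unit sphere,
\begin{align*}
\nabla\cH_n\cdot\nabla\cH_n&=(d-2)(2n+d-2)\mathsf z^{2n},\\
\nabla\cH_n\cdot\nabla\overline{\cH_{2n}}&=4n^2\mathsf z^{n-1}\bar{\mathsf z}^{2n-1}+(d-2)(3n+d-2)\mathsf z^n\bar{\mathsf z}^{2n}.
\end{align*}
Therefore
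\[
Z_n\cdot J_0x=2in^2\big(4n|\mathsf z|^{4n-2}+(d-2)|\mathsf z|^{4n}\big),\qquad\Big|\int_{|x|=1}Z_n\cdot J_0x\Big|\ge cn^{5/2}.
\]
For a skew matrix $J$, put $\bar Z_J=\int_{O(d)}\langle J,OJ_0O^{-1}\rangle Z_n^O\,dO$. Here $dO$ is the normalized Haar measure and $\langle\cdot,\cdot\rangle$ is the Frobenius product. We have $\bar Z_{OJO^{-1}}(Ox)=O\bar Z_J(x)$. The only linear maps from skew matrices to vectors which commute with the stabilizer of $x\ne0$ are the multiples of $J\mapsto Jx$. By homogeneity,
\[
\bar Z_J(x)=\kappa_n|x|^{-4n-3d+2}Jx.
\]
Multiply by $Jx$, integrate over the unit sphere, and sum over an orthonormal basis of skew matrices. This shows that $\kappa_n$ is a fixed positive multiple of $\int_{|x|=1}Z_n\cdot J_0x$. By \eqref{mom},
\[
\Big|\int_\varrho^\infty s^{-4n}\mathfrak f(s)\,ds\Big|\le Cn(4\varrho)^{-4n},\qquad\mathfrak f(s):=s^{2-3d}\int_{|x|=s}\vr\cdot Jx.
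\]
Hence $w\mapsto\int_\varrho^\infty(1-ws^{-4})^{-1}\mathfrak f(s)\,ds$ extends holomorphically to the disc $|w|<(4\varrho)^4$. By Stieltjes inversion, $\mathfrak f=0$ a.e.\ on $(0,4\varrho)$.

\step4{Moving the center} We argue as in Helgason's support theorem \cite{He}. By Step 3, $\operatorname{curl}\vr$ annihilates $\eta(\cdot-x^1)$ for every radial $\eta\in C_c^\infty(B(0,4\varrho))$ and every $x^1\in B(x^0,\varrho)$. Differentiating in $x^1$, we see that it annihilates all derivatives of $\eta(\cdot-x^0)$. Now $x_i\eta=\partial_i\tilde\eta$ for another such radial function $\tilde\eta$. By induction on the degree, $\operatorname{curl}\vr$ annihilates the product of $\eta(\cdot-x^0)$ with any polynomial. So $\operatorname{curl}\vr=0$ in $B(x^0,4\varrho)$. Thus $\vr$ is harmonic in this ball and vanishes near its center. It follows that $B(x^0,4\varrho)\subset U$, which contradicts the definition of $\varrho$.
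\end{proof}

\subsection{Global approximate controllability}
In this subsection we fix $I=[t_0,t_1]\subset[0,T]$ with $t_0<t_1$, a datum $v_0\in L^r_\sigma$, and $\delta>0$. Constants may depend on them.

\begin{proposition}\label{distr}
There is $\vartheta\in C(I;L^2(\omega_0)^d)$ for which the solution $v\in\X(I)$ exists and $\|v(t_1)\|_r<\delta$.
\end{proposition}

\begin{proof}
The path $v^*(t)=\frac{t_1-t}{t_1-t_0}v_0$ solves \eqref{mild} with $y=v^*-\cN(v^*)$. The function $y-S(\cdot-t_0)v_0$ vanishes at $t_0$. It is therefore a limit in $\X$ of finite sums $w=\sum_i\phi_i(t)\Psi^i$, with $\phi_i\in C^1(I)$, $\phi_i(t_0)=0$ and $\Psi^i\in C^\infty_{c,\sigma}$. Each such $w$ equals $\cS(\partial_tw+\mu\A w)$. We apply Lemma \ref{dense}, and then Lemma \ref{relax} with $\zeta_n=0$. This gives a force
\[
g=g_0-\beta\sum_{i=1}^{m}c_i(t)|b_i|^2b_i,\qquad b_i=\PP\xi_i,\quad\xi_i\in C_c^\infty(\omega_0)^d,
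\]
with $g_0\in C(I;L^2(\omega_0)^d)$ and $c_i\in C(I)$, whose solution satisfies $\|v(t_1)\|_r<\delta$.

Take $a_*\in C_c^\infty(0,1)$ with $\int a_*=0$ and $\int a_*^3=1$, and let $0<\kappa<1$. Divide $I$ into $mn$ intervals of equal length $\sigma$, and assign the indices $1,\dots,m$ to them cyclically. On an interval with left endpoint $s$ and index $i$, put
\[
a_i(t)=\Big(\frac{mc_i(s)}\kappa\Big)^{1/3}a_*\Big(\frac{t-s}{\kappa\sigma}\Big).
\]
On the other intervals put $a_i=0$. Let $\zeta=\sum_ia_ib_i$ and $\vartheta=g_0+\sum_ia_i'\xi_i$. We let $n\to\infty$ with $\kappa$ fixed.

By \eqref{coarse}, the maps $b\mapsto\cS(a_i'b)-a_ib$ are uniformly bounded from $L^r_\sigma$ to $\X$. For $b\in C^\infty_{c,\sigma}$ their value is $-\mu\cS(a_i\A b)$, which is $O(1/n)$ by integration by parts. By density, $\cS\vartheta-\zeta\to\cS g_0$ in $\X$.

Next, $|\zeta|^2\zeta=\sum_ia_i^3|b_i|^2b_i$. The functions $a_i^3-c_i$ are bounded, and their primitives tend to zero uniformly. Since $S(t)$ is strongly continuous, $\cS\vartheta-\zeta-\beta\cS(|\zeta|^2\zeta)\to\cS g$ in $\X$.

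Finally, $|a_i|+a_i^2$ has mean $O(\kappa^{1/3})$ on each small interval. Hence
\[
\limsup_{n\to\infty}[\zeta]\le C\limsup_{n\to\infty}\,\sup_t\sum_i\int_{t_0}^t(t-t')^{-1/2}(|a_i|+a_i^2)\,dt'\le C\kappa^{1/3}.
\]
Apply Lemma \ref{relax} to a diagonal sequence with $\kappa\to0$. Since $\zeta(t_1)=0$, the result follows.
\end{proof}

\begin{proposition}\label{glob}
There is $h\in L^\infty(I)$ for which the solution $v\in\X(I)$ with the control \eqref{form} exists and $\|v(t_1)\|_r<\delta$.
\end{proposition}

\begin{proof}
By Lemma \ref{relax} with $\zeta_n=0$, the control of Proposition \ref{distr} can be taken of the form $g=\sum_{m\le m_0}c_m(t)g^{(m)}$ with $c_m\in C^1(I)$. For large $j$, fill $I$ with as many consecutive slots of length $D_j$ as possible. Assign the indices $1,\dots,m_0$ cyclically, and define the amplitudes by
\[
-\beta\theta k^{-2}B_\iota^3=m_0D\,c_{m_\iota}(s_\iota).
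\]
Then $|B_\iota|\lea\theta^{-1/3}$ and $L\le T$. Put $\Gamma=\theta^{1/r-1/3}$. By \eqref{par}, $k^{\ep/72}\le\Gamma\le k^{\ep/24}$. Lemma \ref{train} gives
\[
|\zeta|\lea\theta^{-1/3}1_E,\qquad\|\zeta\|_\X\lea\Gamma,\qquad\|z-\zeta\|_\X\lea k^{-\ep/24},\qquad\|\zeta(t_1)\|_r\to0.
\]
By Lemma \ref{relax}, it suffices to prove that $[\zeta]\to0$ and $-\beta\cS(|\zeta|^2\zeta)\to\cS g$ in $\X$ as $j\to\infty$.

\step1{The semigroup on $E$} Let $\|\psi\|_{r'}\le1$ and $0<t\le T$. Partition $\omega_0$ into cubes $\mathsf D$ of side comparable to $\sqrt t$. Each of them meets at most $C(1+\sqrt t/\ell)^d$ cubes $\mathsf C$. Thus
\[
|E\cap\mathsf D|/|\mathsf D|\lea\theta+\min(1,\rho^2/t)^{d/2}.
\]
On each $\mathsf D$ use the rescaled embedding $W^{3,r'}\subset L^\infty$, then sum over $\mathsf D$ and apply \eqref{sg}. Since $1/r'\ge2/3$, we get
\[
\|\nabla^iS(t)\psi\|_{L^{r'}(E)}\lea t^{-i/2}\big(\theta^{1/r'}+\min(1,\rho^2/t)^{d/3}\big),\qquad i=0,1.
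\]
Recall that $\rho=\theta^{1/d}\ell$. Integrating in time, we find for $0<t_*\le T$
\begin{align}
\theta^{-1/3}\int_0^T\|\nabla S(t)\psi\|_{L^{r'}(E)}\,dt&\lea\theta^{-1/3}(\theta^{2/3}+\rho)\lea k^{-\ep},\notag\\
\theta^{-2/3}\int_0^{t_*}\|S(t)\psi\|_{L^{r'}(E)}\,dt&\lea\theta^{-2/3}(t_*\theta^{1/r'}+\rho^{2d/3})\lea t_*\Gamma^{-1}+k^{-\ep}.\label{thin}
\end{align}
Hence $[\zeta]\lea\Gamma k^{-\ep}+\Gamma^{-1}$, and so $[\zeta]\to0$.

\step2{The cubic term} Fix $t\in I$, and put $t_*=k^{-\ep/48}$ and $\vr(t')=S(t-t')\psi$. Let $\bar t$ be the last endpoint of a slot with $\bar t\le t-t_*$, or $\bar t=t_0$ if there is none. Then $t-\bar t\le2t_*$. By H\"older's inequality and \eqref{thin},
\[
\int_{\bar t}^t\big|(\beta|\zeta|^2\zeta+g,\vr)\big|\,dt'\lea t_*+\Gamma k^{-\ep}.
\]
If $\bar t>t_0$, the $C^1$ norm of $\vr$ on $\overline\Omega\times[t_0,\bar t]$ is at most $Ct_*^{-3}$. Apply \eqref{tc} to the part of the train contained in $[t_0,\bar t]$. Its main term, multiplied by $-\beta$, is a Riemann sum for $\int_{t_0}^{\bar t}(g,\vr)\,dt'$. Therefore
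\[
\Big|\int_{t_0}^{\bar t}(\beta|\zeta|^2\zeta+g,\vr)\,dt'\Big|\lea(k^{-\ep/12}+D)\,t_*^{-3}\lea k^{-\ep/48}.
\]
Both bounds are uniform in $t$ and $\psi$. This completes the proof.
\end{proof}

\subsection{Global exact controllability to trajectories}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $J\ge\max(j_0,150)$ such that Proposition \ref{local} holds for all $j\ge J$.

Suppose that $\|v(T_j)\|_r\le\delta_j$ for some $j\ge J$. Apply Proposition \ref{local} on the successive steps of level $j$, with
\[
\delta=\max\big(k_j^{-i\ep/50}\delta_j,\ \delta_{j+1}\big),\qquad i=0,\dots,j-1.
\]
By \eqref{del} and $j\ge150$, we obtain $\|v(T_{j+1})\|_r\le\delta_{j+1}$. Thus, if $\|v(T_J)\|_r\le\delta_J$, induction gives a control on $[T_J,T)$ with
\begin{equation}\label{cost}
\|h\|_{L^q(T_J,T)}\le\sum_{j\ge J}jk_j^{-\ep}<\infty,\qquad\|v\|_{\X([T_j,T_{j+1}])}\le k_j^{-\ep}.
\end{equation}
So $v$ extends to a solution in $\X([T_J,T])$ with $v(T)=0$.

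Let $u_0\in\HH\cap L^4(\Omega)^d$. Since $\tu$ is bounded and lies in $C([0,T];\HH)$, it lies in $C([0,T];L^r_\sigma)$. Proposition \ref{glob} on $[0,T_J]$ steers $v_0=u_0-\tu(0)$ to a state with $\|v(T_J)\|_r<\delta_J$. We continue with the control \eqref{cost}. By Lemma \ref{wp}(c), $u=\tu+v$ is a weak solution, and it satisfies \eqref{goal}. Any weak solution in $C([0,T];L^r_\sigma)$ gives a solution of \eqref{mild}, so uniqueness follows from Lemma \ref{wp}(a). This proves (ii).

Let $u_0\in\HH$. Galerkin's method gives an uncontrolled weak solution, and $u(t_0)\in\V\subset L^r_\sigma$ for some $t_0\in(0,T/2)$. Put $h=0$ on $(0,t_0)$ and apply the preceding argument on $[t_0,T]$. This proves (i).

Finally, suppose that $\|u_0-\tu(0)\|_4\le c\delta_J$. By Lemma \ref{wp}, the uncontrolled solution already satisfies $\|v(T_J)\|_r\le\delta_J$. We may then take $h=0$ on $(0,T_J)$. The bound for $h$ in \eqref{cost} tends to zero as $J\to\infty$, which proves (iii).
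\end{proof}

\begin{remark}\label{rem2d}
For $d=2$, one can have a square integrable control for arbitrary $u_0\in\HH$ by giving up the form \eqref{form}. Choose $t_0$ as above and use Proposition \ref{distr} on $[t_0,T/2]$. Then $v(T/2)$ is as small as we wish in $L^2$, and it belongs to $L^4$ by Lemma \ref{wp}(b). Now \cite[Theorem 1.1]{KM}, applied on $[T/2,T]$, gives \eqref{goal} with $\vartheta\in L^2(\omega\times(0,T))^2$.
\end{remark}

\end{document}
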